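# Noise Geometry and Sample Complexity of Convex Stationary Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro and Cheng argued that the relative error of the Sample Average Approximation (SAA) of a stationary stochastic program is insensitive to the discount factor. We ask for which noise distributions this holds for every convex program. The noise has compact support. The programs are jointly convex in state, control and noise, and their cost is bounded on a neighborhood of the convex hull of that support. We show that the asymptotic relative standard error stays bounded for all such programs, as the discount factor tends to one, if and only if every cap of small width $w$ has probability at least of order $w^2$. For the uniform distribution this holds on a cube exactly up to dimension two, and on a ball exactly up to dimension three. We also find the order of the worst case standard error for every compactly supported distribution. If the density is comparable to a power of a concave function and the lightest caps have probability of order $w^\beta$, then $\varepsilon^{-\max\{2,\beta\}}$ samples, up to logarithmic factors, give relative error $\varepsilon$ for all such programs and all discount factors at once. This exponent is optimal. The upper bounds do not depend on the state dimension and extend to risk averse problems.

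**Key Words:** multistage programs, sample complexity, Central Limit Theorem, Bellman equation, convex order, Macbeath regions, risk averse approach

## 1 Introduction

A stationary stochastic program with discount factor $\gamma\in(0,1)$ is an infinite horizon problem of the form

$$\min_{u_t\in\mathcal U(x_t),\ x_{t+1}\in\mathcal X}\ \mathbb E_P\Big[\sum_{t=0}^\infty\gamma^t c(x_t,u_t,\xi_t,x_{t+1})\Big].\tag{1.1}$$

The vectors $\xi_t\in\mathbb R^d$ are independent with common distribution $P$, and $x_0$ is given. The control $u_t$ is chosen before $\xi_t$ is observed, and the next state $x_{t+1}$ afterwards. Constraints, such as a state equation, are expressed by infinite values of $c$. The SAA method replaces $P$ by the empirical measure $\hat P_N$ of an independent sample $\xi^1,\dots,\xi^N$. The natural scale of the optimal value is $(1-\gamma)^{-1}$ times the bound on the one-stage cost. We call an error measured on this scale *relative*.

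The bound of Shapiro and Ding [17] asks for about $(1-\gamma)^{-1}\varepsilon^{-2}$ samples to reach relative error $\varepsilon$. For general Markov decision processes this order cannot be improved [1]. Shapiro and Cheng [16] nevertheless found that the relative standard error of the SAA optimal value hardly changes as $\gamma$ approaches one. They proved this for the inventory model, observed it in a hydro-thermal planning problem, and proposed it as a general conclusion. In both examples the cost is convex jointly in the decisions *and the noise*.

Central Limit Theorems (CLT) have since been proved by Milz and Shapiro [12] for finite horizons and by Chen, Isik and Milz [5] for infinite horizons. The latter show that the limiting variance can differ from the expression suggested in [16]. They mention its behavior as $\gamma\uparrow1$ but do not pursue it. Horizon-free bounds on the relative error are known under mixing assumptions [19] and for single-item inventory models [14, 20]. On the other hand, Qin, Simchi-Levi and Zhu [14] give an inventory example, with a demand distribution depending on the horizon, in which estimating the value does become harder with the horizon.

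We ask *for which distributions $P$ the conclusion of [16] holds for every convex program*. We consider compactly supported $P$ and jointly convex programs whose cost remains bounded when the noise is slightly perturbed. We assume no mixing, no controllability and no uniqueness of optimal policies.

The answer depends on the least probability $m(w)$ of a cap of width $w$. The relative standard error is bounded in $\gamma$ for all such programs if and only if $m(w)\gtrsim w^2$ (Theorem 3.2). If $m(w)\asymp w^\beta$ with $\beta>2$, its worst case order is $(1-\gamma)^{1/\beta-1/2}$ (Theorem 3.1). Even then, for regular densities, the sample size can be chosen independently of $\gamma$. The price is that $\varepsilon^{-2}$ becomes $\varepsilon^{-\beta}$, up to a logarithm (Theorems 2.3 and 3.3). This last bound rests on a result of separate interest: $\hat P_N$ lies between two dilations of $P$ in the convex order (Theorem 2.2).

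The proofs use several classical devices. These are Maz'ya's dyadic truncation [11], Rockafellar's construction of a potential from a cyclically monotone set [15, Theorem 24.8], coverings by Macbeath regions [2, 6], and comparison of value functions by stochastic orders [13].

Section 2 contains the upper bounds, first for risk neutral and then for risk averse problems. In Section 3 a capacity model supplies the matching lower bounds. Section 4 gives examples. Theorem 2.2 is proved in the Appendix.

## 2 General analysis

Throughout, $P$ has compact support. The convex hull of the support is denoted by $S$, and has diameter $D>0$. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $d_K$ for the distance to a set $K$. We fix $r>0$ and put $S_r:=S+r\mathbb B$. The symbols $\lesssim$ and $\asymp$ hide positive constants that may depend on $P$ and $r$, but not on $\gamma$, the program, the accuracy or the sample size.

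The Bellman equation of (1.1) is

$$V(x)=\inf_{u\in\mathcal U(x)}\mathbb E\Big[\inf_{y\in\mathcal X}\big\{c(x,u,\xi,y)+\gamma V(y)\big\}\Big],\quad x\in\mathcal X.\tag{2.1}$$

States and controls lie in real vector spaces of arbitrary dimension. We make two assumptions.

**(A1)** The set $\mathcal X$ is convex, the sets $\mathcal U(x)$ are nonempty and have a convex graph $\mathcal G$, and $c:\mathcal G\times S_r\times\mathcal X\to[0,+\infty]$ is convex.

**(A2)** $\inf_{y\in\mathcal X}c(x,u,\xi,y)\le1$ for all $(x,u)\in\mathcal G$ and $\xi\in S_r$.

By a *convex program* we mean data $(\mathcal X,\mathcal U,c,x_0)$ satisfying (A1) and (A2). The discount factor is not part of the data.

The bound 1 in (A2) is a choice of units. Requiring it on $S_r$ is a counterpart, for the noise, of the extended relatively complete recourse of [8]. Linear programs with random right hand sides are jointly convex. The inventory model with demand in $[r,a-r]$ satisfies both assumptions after scaling, with $\mathcal X=[-a,a]$ and post-order level $u\in[\max\{x,0\},a]$.

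Let $\mathcal Z$ be the set of random vectors, on a standard atomless probability space, with values in some compact subset of $\operatorname{int}S_r$. For $Z\in\mathcal Z$ let $\mathcal T_Z$ be the operator on the right of (2.1) with $\xi=Z$. If $V:\mathcal X\to[0,(1-\gamma)^{-1}]$ is convex, then

$$q(x,u,z):=\inf_{y\in\mathcal X}\{c(x,u,z,y)+\gamma V(y)\}\tag{2.2}$$

is convex and has the same bounds. In particular it is continuous in $z\in\operatorname{int}S_r$. Thus $\mathcal T_Z$ is a monotone $\gamma$-contraction on the set of such functions $V$.

Denote its fixed point by $V_Z$, and put $v(Z):=(1-\gamma)V_Z(x_0)\in[0,1]$. This number depends only on the distribution of $Z$, so we also write $v(P)$ and $v(\hat P_N)$. The convex order $Z\preceq Z'$ means that $\mathbb E\phi(Z)\le\mathbb E\phi(Z')$ for all convex $\phi:\mathbb R^d\to\mathbb R$.

**Proposition 2.1** *For every convex program the following hold.*

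(i) *The function $v$ is convex on $\mathcal Z$.*

(ii) *If $Z$ takes values in $S$ and $\|Z'-Z\|_\infty<r$, then*
$$|v(Z')-v(Z)|\le\frac{\|Z'-Z\|_\infty}{r},\qquad v(Z')-v(Z)\le\frac{\mathbb E|Z'-Z|}{r(1-\gamma)}.\tag{2.3}$$

(iii) *If $Z,Z'\in\mathcal Z$ and $Z\preceq Z'$, then $v(Z)\le v(Z')$.*

**Proof.** Partial minimization and expectation preserve convexity. By induction, $(\mathcal T_Z^k0)(x)$ is therefore jointly convex in $(x,Z)$. Letting $k\to\infty$ gives (i).

If a convex function on $(-r,r)$ takes values in $[0,1]$, its values at $t$ and at $0$ differ by at most $|t|/r$. Applied to $v$ on the line through $Z$ and $Z'$, this gives the first inequality in (2.3). Applied to $(1-\gamma)q(x,u,\cdot)$ with $V=V_Z$, it gives
$$\mathcal T_{Z'}V_Z\le V_Z+b,\qquad b:=\frac{\mathbb E|Z'-Z|}{r(1-\gamma)}.$$
Iteration yields $V_{Z'}\le V_Z+b/(1-\gamma)$, which is the second inequality.

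On a compact convex subset of $\operatorname{int}S_r$, the function $q(x,u,\cdot)$ agrees with a finite convex function on $\mathbb R^d$. Hence $Z\preceq Z'$ implies $\mathcal T_ZV\le\mathcal T_{Z'}V$, and (iii) follows. ∎

For a unit vector $\theta$ and $0<w\le D$, define the *cap* of width $w$ and the least cap probability by
$$\mathcal C(\theta,w):=\Big\{z\in S:\langle\theta,z\rangle>\max_{z'\in S}\langle\theta,z'\rangle-w\Big\},\qquad m(w):=\inf_{|\theta|=1}P(\mathcal C(\theta,w)).$$
We say that $P$ satisfies the *cap condition with exponent* $\beta>0$ if, for some $A>0$,
$$m(w)\ge(w/A)^\beta,\quad 0<w\le D.\tag{2.4}$$
This forces $A\ge D$, so (2.4) remains true when $\beta$ is increased.

If $P$ has a bounded density, then
$$m(w)\lesssim w^{(d+1)/2}.\tag{2.5}$$
Indeed, let $\theta$ point toward a point of $S$ of largest norm $R$. Then $\mathcal C(\theta,w)$ lies in a cap of width $w$ of the ball $R\mathbb B$.

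### 2.1 Standard error

The asymptotic relative standard error of a program is
$$\sigma_\gamma:=\limsup_{N\to\infty}\big(N\operatorname{Var}v(\hat P_N)\big)^{1/2}.$$
Whenever $N^{1/2}(v(\hat P_N)-v(P))$ has a limit distribution, normal or not, Fatou's lemma shows that its variance is at most $\sigma_\gamma^2$.

For a probability measure $Q$ on $S$ and $\tau\in(0,1]$, put
$$\Lambda_Q(\tau):=\sup\left\{\frac{\|d_K\|_{L_2(Q)}}{Q(K^c)+\tau}:\ K\subset\mathbb R^d\text{ closed and convex},\ Q(K)\ge\tfrac12\right\}.$$
In this subsection $C$ denotes absolute constants.

**Theorem 2.1** *For every convex program and every $\gamma\in(0,1)$,*
$$\sigma_\gamma\le Cr^{-1}\big(D+\Lambda_P(1-\gamma)\big).\tag{2.6}$$
*If (2.4) holds with $\beta\ge2$, then*
$$\sigma_\gamma\le Cr^{-1}A\,(1-\gamma)^{1/\beta-1/2}.\tag{2.7}$$

We need two lemmas. The first is a Sobolev inequality for convex functions. Let $|\nabla\phi|(z)$ denote the least norm of a subgradient of $\phi$ at $z$.

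**Lemma 2.1** *Let $\phi:\mathbb R^d\to\mathbb R$ be convex and $\tau^{-1}$-Lipschitz, with $\mathbb E_Q|\nabla\phi|\le1$ and $Q(\phi\le0)\ge1/2$. Then $\|[\phi]_+\|_{L_2(Q)}\le C\Lambda_Q(\tau)$.*

**Proof.** Write $\Lambda:=\Lambda_Q(\tau)$ and $J:=\mathbb E_Q[\phi]_+^2$. For $t\ge0$ we have $[\phi-t]_+\le\tau^{-1}d_{\{\phi\le t\}}$. Therefore
$$Q(\phi>t)\le\tau\quad\Longrightarrow\quad\|[\phi-t]_+\|_{L_2(Q)}\le2\Lambda.\tag{2.8}$$
So we may assume $Q(\phi>0)>\tau$.

For $k\in\mathbb Z$ put $K_k:=\{\phi\le2^k\}$ and $p_k:=Q(K_k^c)$. Let $n$ be the largest integer with $p_n>\tau$. By (2.8) with $t=2^{n+1}$, the set $\{\phi>2^{n+2}\}$ contributes at most $16\Lambda^2$ to $J$.

For $k\le n$ let $I_k:=\{2^{k+1}<\phi\le2^{k+2}\}$ and $a_k:=\int_{I_k}|\nabla\phi|\,dQ$. The subgradient inequality between a point of $I_k$ and its projection onto $K_k$ gives $2^k\le|\nabla\phi|\,d_{K_k}$ on $I_k$. Raise this to the power $2/3$ and integrate. By Hölder's inequality and $p_k>\tau$,
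$$2^{2k/3}Q(I_k)\le a_k^{2/3}\|d_{K_k}\|_{L_2(Q)}^{2/3}\le(2\Lambda a_kp_k)^{2/3}.$$
With $b_k:=4^kp_k$ this reads $4^kQ(I_k)\le(2\Lambda a_kb_k)^{2/3}$.

We have $\sum a_k\le1$ and $\sum b_k\le4J/3$. Hence
$$\sum_{k\le n}(a_kb_k)^{2/3}\le\Big(\sum a_k\Big)^{2/3}\Big(\sum b_k^2\Big)^{1/3}\le(4J/3)^{2/3}.$$
It follows that $J\le16\Lambda^2+16(8\Lambda J/3)^{2/3}$. Since $J$ is finite, $J\le C\Lambda^2$. ∎

The second lemma shows that a single convex function controls the effect of replacing any one sample point.

**Lemma 2.2** *Let $f:(\operatorname{int}S_r)^N\to\mathbb R$ be convex and invariant under permutations of its $N$ arguments. Let $z_0\in S$ and $\mathbf z=(z_1,\dots,z_N)\in S^N$, and let $\mathbf z^{(j)}$ be $\mathbf z$ with $z_j$ replaced by $z_0$. Suppose that $N^{-1}(g_1,\dots,g_N)\in\partial f(\mathbf z)$. Then there is a convex function $\phi$ on $\mathbb R^d$, with Lipschitz constant at most $\max_j|g_j|$, such that*
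$$g_j\in\partial\phi(z_j),\qquad N\big(f(\mathbf z)-f(\mathbf z^{(j)})\big)\le\phi(z_j)\le D|g_j|,\qquad j=1,\dots,N.$$

**Proof.** Form the directed graph on $\{0,\dots,N\}$ with an arc $i\to k$ of length $\langle g_i,z_i-z_k\rangle$ for every $i\ge1$ and $k\ne i$. Given a simple path or cycle, put $z_k$ in position $i$ of $\mathbf z$ for each of its arcs $i\to k$. By the subgradient inequality, this decreases $Nf$ by at most the total length.

A cycle only permutes the arguments, so its length is nonnegative. Thus there is a shortest walk from $j$ to $0$, and it can be taken to be a simple path. Let $\ell_j$ be its length. This path turns $\mathbf z$ into a permutation of $\mathbf z^{(j)}$. Hence
$$N\big(f(\mathbf z)-f(\mathbf z^{(j)})\big)\le\ell_j\le\langle g_j,z_j-z_0\rangle\le D|g_j|.$$
Also $\ell_i\le\langle g_i,z_i-z_j\rangle+\ell_j$. Therefore $\phi(z):=\max_{i\ge1}\{\ell_i+\langle g_i,z-z_i\rangle\}$ satisfies $\phi(z_j)=\ell_j$ and $g_j\in\partial\phi(z_j)$. ∎

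**Proof of Theorem 2.1.** Put $\tau:=1-\gamma$ and $f(\mathbf z):=r\,v(N^{-1}\sum_j\delta_{z_j})$. Represent this measure by the random vector equal to $z_j$ on the $j$th cell of a fixed equiprobable partition. Proposition 2.1 shows that $f$ is convex. By (2.3), its subgradients at points of $S^N$ satisfy
$$N^{-1}\sum_j|g_j|\le1,\qquad\max_j|g_j|\le\tau^{-1}.$$

Apply Lemma 2.2 with $z_j=\xi^j$, where $\xi^0$ is an additional independent observation. At least half of the $g_j$ have norm at most 2. So Lemma 2.1 applies to $\phi-2D$ and $Q=\hat P_N$, and we obtain
$$Y_N:=N\sum_{j=1}^N\big[f(\mathbf z)-f(\mathbf z^{(j)})\big]_+^2\le\mathbb E_{\hat P_N}[\phi]_+^2\le C\big(D+\Lambda_{\hat P_N}(\tau)\big)^2.\tag{2.9}$$
The Efron–Stein inequality [3, Theorem 3.1] states that $N\operatorname{Var}f\le\mathbb EY_N$.

We now pass from $\hat P_N$ to $P$. Their quadratic Wasserstein distance $e_N$ tends to zero almost surely. Let $K$ be closed and convex with $\hat P_N(K)\ge1/2$, and let $K':=K+\sqrt{e_N}\,\mathbb B$. An optimal coupling gives
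$$P(K'^c)\le\hat P_N(K^c)+e_N,\qquad\|d_K\|_{L_2(\hat P_N)}\le\|d_{K'}\|_{L_2(P)}+e_N+\sqrt{e_N}.$$
Moreover $\|d_{K'}\|_{L_2(P)}\le(2D+\Lambda_P(\tau))(P(K'^c)+\tau)$. This holds by definition if $P(K')\ge1/2$, and otherwise because $d_{K'}\le D$ on $S$. Hence $\limsup_N\Lambda_{\hat P_N}(\tau)\le2D+\Lambda_P(\tau)$ almost surely. Since $\Lambda_{\hat P_N}(\tau)\le D/\tau$, the variables $Y_N$ are uniformly bounded. Now (2.9) and Fatou's lemma give (2.6).

For (2.7), let $K$ be closed and convex with $0<p:=P(K^c)\le1/2$. Let $w:=\max_Sd_K\le D$ be attained at $z$, and let $\theta$ be the unit vector pointing from the projection of $z$ onto $K$ toward $z$. Then $\mathcal C(\theta,w)$ is disjoint from $K$, so $w\le Ap^{1/\beta}$. Consequently
$$\frac{\|d_K\|_{L_2(P)}}{p+\tau}\le\frac{Ap^{1/2+1/\beta}}{p+\tau}\le A\tau^{1/\beta-1/2}.$$
Together with $D\le A$, this proves (2.7). ∎

### 2.2 Sample complexity

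Theorem 2.1 lets $N\to\infty$ for fixed $\gamma$, and it does not control the bias. For a finite sample bound we add a regularity assumption.

**(A3)** The set $S$ has nonempty interior, and $P$ has a density lying between two positive multiples of $\psi^a$. Here $a\ge0$, and $\psi:S\to\mathbb R_+$ is continuous, concave and positive in the interior.

This covers all densities bounded above and below on a convex body. It also covers products of beta distributions with parameters at least one. For $\varepsilon,\delta\in(0,1/2)$ put
$$n_\beta(\varepsilon,\delta):=\begin{cases}\varepsilon^{-2}\log\frac1\delta,&\beta<2,\\[2pt] \varepsilon^{-2}\log^2\frac1\varepsilon\,\log\frac1{\varepsilon\delta},&\beta=2,\\[2pt] \varepsilon^{-\beta}\log\frac1{\varepsilon\delta},&\beta>2.\end{cases}$$
Let $\mu$ be the mean of $P$, and let $\bar\xi$ be the sample mean.

**Theorem 2.2** *Suppose that* (A3) *and (2.4) hold. There is a constant $C$, depending only on the quantities in these two conditions, with the following property. If $N\ge Cn_\beta(\varepsilon,\delta)$, then with probability at least $1-\delta$ we have $|\bar\xi-\mu|\le\varepsilon D$ and, for all convex $\phi:\mathbb R^d\to\mathbb R$,*
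$$\int\phi\big(\bar\xi+(1-\varepsilon)(z-\mu)\big)\,dP(z)\le\frac1N\sum_{j=1}^N\phi(\xi^j)\le\int\phi\big(\bar\xi+(1+\varepsilon)(z-\mu)\big)\,dP(z).\tag{2.10}$$

The proof is in the Appendix.

**Theorem 2.3** *Suppose that* (A3) *and (2.4) hold. There is a constant $C$, depending only on $r$ and the quantities in these two conditions, such that if $N\ge Cn_\beta(\varepsilon,\delta)$, then with probability at least $1-\delta$*
$$|v(\hat P_N)-v(P)|\le\varepsilon$$
*simultaneously for all convex programs and all $\gamma\in(0,1)$.*

**Proof.** Apply Theorem 2.2 with $\varepsilon':=\varepsilon\min\{1,r/(2D)\}$, and fix a sample for which its conclusion holds. For $\xi\sim P$ put $Z_\pm:=\bar\xi+(1\pm\varepsilon')(\xi-\mu)$. Then $\|Z_\pm-\xi\|_\infty\le2\varepsilon'D\le\varepsilon r$. Proposition 2.1 gives
$$v(P)-\varepsilon\le v(Z_-)\le v(\hat P_N)\le v(Z_+)\le v(P)+\varepsilon.\qquad∎$$

For densities bounded above and below, one could instead combine (2.3) with known bounds on the $\infty$-Wasserstein distance between $\hat P_N$ and $P$ [7]. That gives the exponent $\max\{2,d\}$. It agrees with ours on a polytope, but on a ball Theorem 2.3 replaces $d$ by $(d+1)/2$.

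### 2.3 Risk averse case

Replace the expectation in (2.1) by a law invariant coherent risk measure $\mathcal R$ on bounded random variables. For the standard error we also require that, for some finite $L\ge1$,
$$\mathcal R(Y)\le L\,\mathbb EY\quad\text{for all }Y\ge0.\tag{2.11}$$
The measure $(1-\lambda)\mathbb E+\lambda\mathsf{AV@R}_\alpha$ used in [16] satisfies this with $L=1-\lambda+\lambda/\alpha$.

**Corollary 2.1** *Theorem 2.3 holds simultaneously for all law invariant coherent risk measures, with the same sample size. Under (2.11), Theorem 2.1 holds with $1-\gamma$ replaced by $(1-\gamma)/L$. In particular, if (2.4) holds with $\beta=2$, then $\sigma_\gamma\le CA/r$ with an absolute constant $C$, whatever the values of $\gamma$ and $L$.*

**Proof.** The proofs above use the program only through Proposition 2.1. Since $\mathcal R$ is monotone, convex and translation equivariant, the definition of $v$, part (i) and the first inequality in (2.3) are unchanged. By subadditivity and (2.11), the second inequality acquires the factor $L$.

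For (iii), note that $Z\preceq Z'$ implies $\mathbb E[q(x,u,Z)-t]_+\le\mathbb E[q(x,u,Z')-t]_+$ for all $t$. Every Average Value-at-Risk therefore orders $q(x,u,Z)$ and $q(x,u,Z')$ in the same way. So does $\mathcal R$, which is a supremum of mixtures of these measures by Kusuoka's representation [10]. ∎

## 3 Capacity model

Let $G:\mathbb R^d\to\mathbb R_+$ be convex with $G\le1$ on $S_r$, and let $\rho\in(0,1]$. Consider the risk neutral problem
$$\min\ \mathbb E\Big[\sum_{t=0}^\infty\gamma^tx_{t+1}\Big]\quad\text{s.t.}\quad x_{t+1}\ge\rho x_t,\quad x_{t+1}\ge G(\xi_t),\quad x_{t+1}\in[0,1],\tag{3.1}$$
with $x_0=0$. Capacity must cover the demand $G(\xi_t)$, and at most the fraction $1-\rho$ of it can be released in one period. This is a convex program with a scalar state. We call it *linear* if $G$ is the positive part of an affine function.

The value iterates are nondecreasing in the state, so the smallest feasible capacity is optimal. Let $T$ be independent of the noise, with $\Pr(T\ge i)=\gamma^i$ for $i=0,1,\dots$. Reversing the order of the noise vectors gives
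$$v(Q)=\mathbb E_Q\Big[\max_{0\le i\le T}\rho^iG(\xi_i)\Big].\tag{3.2}$$
For $\rho=1$ this becomes
$$v(Q)=\int_0^1\frac{Q(G>s)}{1-\gamma+\gamma\,Q(G>s)}\,ds.\tag{3.3}$$
Put $W_{t,i}:=\max_{k\le t,\,k\ne i}\rho^kG(\xi_k)$, where an empty maximum is zero, and define
$$\Phi(s):=\mathbb E_P\sum_{i=0}^T[\rho^is-W_{T,i}]_+.$$

**Proposition 3.1** *In the model (3.1),*
$$v(\hat P_N)-v(P)=\int\Phi(G(z))\,d(\hat P_N-P)(z)+R_N,\qquad\|R_N\|_{L_2}\le\frac{2\,\mathbb E(T+1)^2}{N}.\tag{3.4}$$
*Hence $N^{1/2}(v(\hat P_N)-v(P))$ converges in distribution to $\mathcal N(0,\sigma_\gamma^2)$, and $\sigma_\gamma^2=\operatorname{Var}\Phi(G(\xi))$. If $p:=P(G>0)\in(0,1/2]$ and $\rho=1-p$, then for an absolute constant $C$,*
$$\sigma_\gamma\ge\frac{\|G\|_{L_2(P)}}{C\,(p+1-\gamma)}.\tag{3.5}$$

**Proof.** Given $T=n-1$, the expectation (3.2) under $\hat P_N$ is a V-statistic of degree $n$ with kernel in $[0,1]$. Its linear part is the integral of $\sum_i\mathbb E[\rho^iG(z)-W_{n-1,i}]_+$ against $\hat P_N-P$.

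For $n\le N$, the V-statistic differs from the corresponding U-statistic by at most $n^2/N$. The terms of order at least two in Hoeffding's decomposition of that U-statistic have total variance at most $(n/N)^2$ [9]. For $n>N$ the remainder is at most $n+1$. In both cases its $L_2$ norm is at most $2n^2/N$. Averaging over $T$ gives (3.4), and the CLT follows.

For (3.5), put $s_0:=\|G\|_{L_2(P)}/\sqrt p$, so that $\mathbb EG\le ps_0$. By Markov's inequality,
$$\sum_{k\ge0}P(\rho^kG>s_0/8)\le\frac{8\,\mathbb EG}{ps_0}\le8.$$
Each term is at most $1/2$. Hence the event $\sup_k\rho^kG(\xi_k)\le s_0/8$ has probability at least $e^{-16}$.

For $0\le i\le1/(2(p+1-\gamma))$, both $\rho^i$ and $\gamma^i$ are at least $1/2$. It follows that
$$\Phi(s)\ge\frac{e^{-16}s}{16(p+1-\gamma)}\quad\text{for }s\ge s_0/2.$$
The set $\{G\ge s_0/2\}$ carries at least three quarters of $\mathbb EG^2$. Finally, $\Phi(G)$ vanishes with probability at least $1/2$, so its variance is at least half of its second moment. This proves (3.5). ∎

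Let $\Sigma_\gamma$ be the supremum of $\sigma_\gamma$ over all risk neutral convex programs.

**Theorem 3.1** *There is an absolute constant $C$ such that, for every compactly supported $P$ and every $\gamma\in(0,1)$,*
$$\frac{\Lambda_P(1-\gamma)}{C(D+r)}\le\Sigma_\gamma\le\frac{C\big(D+\Lambda_P(1-\gamma)\big)}r.$$
*In particular $\Sigma_\gamma\asymp\Lambda_P(1-\gamma)$. If $m(w)\asymp w^\beta$ with $\beta>2$, then $\Sigma_\gamma\asymp(1-\gamma)^{1/\beta-1/2}$ as $\gamma\uparrow1$, and this order is attained by linear capacity models.*

**Proof.** The upper bounds are Theorem 2.1. For the lower bound use (3.5) with $G=d_K/(D+r)$. This function is at most 1 on $S_r$ because $K$ meets $S$. Since $D>0$, some closed half-space has probability in $[1/2,1)$. Thus $\Lambda_P(1-\gamma)\ge\Lambda_P(1)>0$, and the term $D$ can be absorbed.

For the last assertion, let $w^\beta=1-\gamma$, and choose a cap of width $w$ with probability at most $2m(w)$. Let $K$ be the complementary closed half-space. Then $\|d_K\|_{L_2(P)}\ge\frac w2\,m(w/2)^{1/2}$, and (3.5) gives the stated order. ∎

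We can now answer the question of the introduction.

**Theorem 3.2** *For a compactly supported $P$ and any $r>0$, the following are equivalent.*

(a) *$P$ satisfies the cap condition with exponent $2$.*

(b) *$\sigma_\gamma$ is bounded uniformly over all $\gamma$, all convex programs, and all law invariant coherent risk measures satisfying (2.11) for some $L$.*

(c) *$\sup_\gamma\sigma_\gamma<\infty$ for each individual risk neutral convex program, with infinite dimensional states allowed.*

(d) *$\sigma_\gamma$ is bounded uniformly over all $\gamma$ and all linear capacity models.*

**Proof.** Corollary 2.1 shows that (a) implies (b), and clearly (b) implies (c).

Suppose that (d) fails. Choose linear capacity models $k=1,2,\dots$ whose centered functions $\varphi_{k,\gamma}:=\Phi(G)-\mathbb E\Phi(G)$ satisfy $\sup_{k,\gamma}\|\varphi_{k,\gamma}\|_{L_2(P)}=\infty$. Since $|\varphi_{k,\gamma}|\le(1-\gamma)^{-1}$, the map $\lambda\mapsto\sum_k\lambda_k\varphi_{k,\gamma}$ is a bounded operator from $\ell_1$ to $L_2(P)$ for each $\gamma$. By the uniform boundedness principle, the images of some $\lambda$ are unbounded in $\gamma$. Passing to its positive or negative part, we may assume that $\lambda\ge0$ and $\sum\lambda_k=1$.

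Run the models in parallel with the same noise, and weight their costs by $\lambda_k$. The result is a convex program. By (3.4), its standard error is $\|\sum_k\lambda_k\varphi_{k,\gamma}\|_{L_2(P)}$. So (c) fails.

Finally assume (d). Fix a unit vector $\theta$, and put $X:=\langle\theta,\xi\rangle$ and $p(t):=P(X>t)$. Apply (3.5) to $G=[X-t]_+/(D+r)$ and let $\gamma\uparrow1$. We obtain a constant $B$, independent of $\theta$ and $t$, such that
$$\|[X-t]_+\|_{L_2}\le B\,p(t)\quad\text{whenever }p(t)\le1/2.$$
By Chebyshev's inequality, $p\big(t+2B\sqrt{p(t)}\big)\le p(t)/4$. Iterating and summing the geometric series gives $X\le t+4B\sqrt{p(t)}$ almost surely. With $t=\max_S\langle\theta,\cdot\rangle-w$ we conclude that $m(w)\ge\min\{1/2,(w/4B)^2\}$. This implies (a). ∎

The same model shows that no estimator can improve the exponent in Theorem 2.3.

**Theorem 3.3** *Suppose that $m(w)\asymp w^\beta$. For every sufficiently small $\varepsilon$ there are a linear capacity model, a discount factor and a distribution $P'$ with $1/2\le dP'/dP\le2$, such that the following holds. Any estimator that, from $N$ observations, is within $\varepsilon$ of $v$ with probability at least $3/4$ under both $P$ and $P'$ requires*
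$$N\gtrsim\varepsilon^{-\max\{2,\beta\}}.$$

**Proof.** For small $w$ choose a cap of width $w$ with probability $p\le\min\{2m(w),1/2\}$. Let $K$ be the complementary half-space. Take $G=d_K/(D+r)$, $\rho=1$ and $\gamma=1-p$. For $b\in(0,1/2]$, let $dP'/dP$ equal $1-b$ on the cap and $1+bp/(1-p)$ elsewhere.

The function $t\mapsto t/(p+\gamma t)$ has derivative at least $1/(4p)$ on $[0,p]$. Therefore (3.3) gives
$$v(P)-v(P')\ge\frac{b\,\mathbb E_PG}{4p}\ge\frac{b\,w\,m(w/2)}{8p(D+r)}\gtrsim bw.$$
If this difference exceeds $2\varepsilon$, the estimator yields a test between $P$ and $P'$ with both error probabilities at most $1/4$. The Kullback–Leibler divergence of $P'$ from $P$ is at most $\mathbb E_P(dP'/dP-1)^2\le2b^2p$. Pinsker's inequality then gives $N\ge1/(4b^2p)\gtrsim b^{-2}w^{-\beta}$.

For $\beta>2$ take $b=1/2$ and $w$ a large multiple of $\varepsilon$. For $\beta\le2$ fix $w$ and take $b$ a large multiple of $\varepsilon$. ∎

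If $P$ satisfies (A3) and (2.4), then so does $P'$, with comparable constants. Thus Theorems 2.3 and 3.3 match up to logarithmic factors. We do not claim that those factors are optimal.

## 4 Examples

Every finitely supported distribution satisfies condition (a) of Theorem 3.2. So does every density bounded below on a convex body in dimension $d\le2$, because a cap of width $w$ contains a copy of $S$ scaled by $w/(2D)$. In contrast, (2.5) shows that *no* compactly supported distribution with a bounded density satisfies (a) when $d\ge4$. This does not contradict the experiments in [16]. It shows that in higher dimensions insensitivity has to come from properties of the particular program beyond (A1) and (A2).

Table 1 lists three families, whose cap exponents follow from elementary volume computations. In the first two rows the density is bounded above and below.

| Distribution | $\beta$ | $\Sigma_\gamma$ bounded iff | Order of $\Sigma_\gamma$ otherwise | Sample size for all $\gamma$ |
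|---|---|---|---|---|
| on a polytope in $\mathbb R^d$ | $d$ | $d\le2$ | $(1-\gamma)^{1/d-1/2}$ | $\varepsilon^{-\max\{2,d\}}$ |
| on a ball in $\mathbb R^d$ | $(d+1)/2$ | $d\le3$ | $(1-\gamma)^{2/(d+1)-1/2}$ | $\varepsilon^{-\max\{2,(d+1)/2\}}$ |
| $\mathrm{Beta}(b,b)$, $b\ge1$ | $b$ | $b\le2$ | $(1-\gamma)^{1/b-1/2}$ | $\varepsilon^{-\max\{2,b\}}$ |

Table 1: Worst case relative standard error, and sample size up to logarithmic factors.

**A fixed linear program.** Let $d$ customers have independent demands, each uniform on $[0,1]$. In (3.1) take $\rho=1$ and $G(z)=\kappa^{-1}[z_1+\dots+z_d]_+$, where $\kappa:=d+r\sqrt d$. Then
$$\Phi'(s)=\frac{1-\gamma}{\big(1-\gamma+\gamma P(G>s)\big)^2}.$$
For $\gamma$ near one, define $w\le1$ by $w^d/d!=1-\gamma$. The total demand is at most $d-w$ with probability $\gamma$. It exceeds $d-w/2$ with probability $2^{-d}(1-\gamma)$. The values of $\Phi(G)$ on these two events differ by at least $w/(8\kappa(1-\gamma))$. Hence $\sigma_\gamma\gtrsim(1-\gamma)^{1/d-1/2}$.

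Combined with Theorem 2.1, this shows that the relative standard error is bounded for one or two customers. It has exact order $(1-\gamma)^{-1/6}$ for three customers, and $(1-\gamma)^{-1/4}$ for four.

**The neighborhood in (A2).** Let $P$ be uniform on $[0,1]$, let $\gamma\ge1/2$, and take $G(z)=[z-\gamma]_+/(1-\gamma)$ and $\rho=\gamma$. Then $G\le1$ on $S$, which is all that the proof of Proposition 3.1 uses. It gives $\sigma_\gamma\gtrsim(1-\gamma)^{-1/2}$. Thus $S_r$ cannot be replaced by $S$ in (A2).

## References

[1] M.G. Azar, R. Munos, and H.J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91:325–349, 2013.

[2] I. Bárány and D.G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291, 1988.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

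[4] E.M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17:393–398, 1976.

[5] X. Chen, E.S. Isik, and J. Milz. Asymptotic analysis of empirical dynamic programming in infinite-horizon stochastic optimal control. arXiv:2607.21520, 2026.

[6] G. Ewald, D.G. Larman, and C.A. Rogers. The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 17:1–20, 1970.

[7] N. García Trillos and D. Slepčev. On the rate of convergence of empirical measures in ∞-transportation distance. *Canadian Journal of Mathematics*, 67:1358–1383, 2015.

[8] P. Girardeau, V. Leclère, and A.B. Philpott. On the convergence of decomposition methods for multistage stochastic convex programs. *Mathematics of Operations Research*, 40:130–145, 2015.

[9] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

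[10] E. Jouini, W. Schachermayer, and N. Touzi. Law invariant risk measures have the Fatou property. *Advances in Mathematical Economics*, 9:49–71, 2006.

[11] V. Maz'ya. *Sobolev Spaces*. Springer, 2nd edition, 2011.

[12] J. Milz and A. Shapiro. Central limit theorems for sample average approximations in stochastic optimal control. arXiv:2508.01942, 2025.

[13] A. Müller. How does the value function of a Markov decision process depend on the transition probabilities? *Mathematics of Operations Research*, 22:872–885, 1997.

[14] H. Qin, D. Simchi-Levi, and R. Zhu. Information limits of multistage inventory control: learning, valuation, and censoring. arXiv:2609.37380, 2026.

[15] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[16] A. Shapiro and Y. Cheng. Central limit theorem and sample complexity of stationary stochastic programs. *Operations Research Letters*, 49:676–681, 2021.

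[17] A. Shapiro and L. Ding. Periodical multistage stochastic programs. *SIAM Journal on Optimization*, 30:2083–2102, 2020.

[18] A.W. van der Vaart and J.A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[19] S. Wang, J. Blanchet, and P. Glynn. Optimal sample complexity of reinforcement learning for mixing discounted Markov decision processes. arXiv:2302.07477, 2023.

[20] Y. Xie, W. Ma, and L. Xin. VC theory for inventory policies. arXiv:2404.11509, 2024.

## 5 Appendix

We prove Theorem 2.2. All constants depend only on the quantities in (A3) and (2.4). We write $Qf$ for $\int f\,dQ$.

Translate so that $\mu=0$. Since the density is bounded, $S$ contains a ball $r_0\mathbb B$ with $r_0\gtrsim1$. By (2.5) we have $\beta\ge(d+1)/2$. For $y\in S$ define
$$h(y):=1-\inf\{t>0:y\in tS\},\qquad B_y:=(S-y)\cap(y-S),\qquad\omega(y):=\psi(y)^a\operatorname{vol}(B_y).$$
The depth $h$ is concave. The set $y+B_y$ is the Macbeath region at $y$.

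Let $z=y+\lambda b$ with $b\in B_y$ and $0\le\lambda<1$. Then $z=(1-\lambda)y+\lambda(y+b)$ and $y=(z+\lambda(y-b))/(1+\lambda)$. The map $y\mapsto B_y$ has a convex graph and its values contain $0$. Hence
$$(1-\lambda)B_y\subset B_z\subset(1+\lambda)B_y,\qquad(1-\lambda)\psi(y)\le\psi(z)\le(1+\lambda)\psi(y).\tag{5.1}$$
The same inequalities hold for $h$. The upper bounds hold for every $\lambda\ge0$, provided that $z\in S$.

**Lemma 5.1** *For $y\in\operatorname{int}S$ we have $\omega(y)\gtrsim h(y)^\beta$.*

**Proof.** Let $\bar\theta$ be the centroid of the polar body $S^*$ of $S-y$. By Minkowski's inclusion $\bar\theta-S^*\subset d(S^*-\bar\theta)$, we have $(d+1)\bar\theta-\theta\in dS^*$ for all $\theta\in S^*$.

Suppose that $b\in S-y$ and $\langle\bar\theta,b\rangle\ge0$. Then $\langle\theta,-b\rangle\le d$ for all $\theta\in S^*$, and so $b\in dB_y$. Thus some closed half-space $H$, with $y$ on its boundary, satisfies $S\cap H\subset y+dB_y$. By (5.1), $P(H)\lesssim\omega(y)$.

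On the other hand $S\supset y+h(y)r_0\mathbb B$. So $H$ contains a cap of width $r_0h(y)$, and (2.4) applies. ∎

Let $\mathcal F$ be the set of convex functions $\phi:\mathbb R^d\to\mathbb R_+$ with $\phi(0)=0$. Such functions are nondecreasing along rays from the origin. The next lemma is an inequality of Hardy type.

**Lemma 5.2** *For $\phi\in\mathcal F$, $\nu\in[3/4,1)$, measurable $\zeta:[0,1]\to\mathbb R_+$ and $\xi\sim P$,*
$$(1-\nu)\,\mathbb E\big[\phi(\nu^2\xi)\,\zeta(h(\xi))\big]\lesssim\Big(\int_0^1\zeta\Big)\,\mathbb E\big[(\phi(\xi)-\phi(\nu^2\xi))\mathbf 1\{h(\xi)\ge1-\nu\}\big].$$

**Proof.** Use polar coordinates $t\vartheta$, with $\vartheta\in\partial S$ and $t\in[0,1]$, so that $h=1-t$. The radial weight is comparable to $k(t):=t^{d-1}\psi(t\vartheta)^a$. Put $f(t):=\phi(t\vartheta)$. It suffices to show, for every $t\in[0,1]$, that
$$(1-\nu)f(\nu^2t)k(t)\lesssim\int_0^\nu\big(f(u)-f(\nu^2u)\big)k(u)\,du.$$

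For $t\le1/2$ the left side is at most a constant times its value at $1/2$. So let $t\ge1/2$. On the interval $u\in[\nu t/2,\nu t]$, concavity of $\psi$ gives $uk(u)\gtrsim k(t)$. Also
$$f(u)-f(\nu^2u)\ge f(u)-f(\nu u)\ge(1-\nu)uf'(\nu u).$$
The integral of $f'(\nu u)$ over this interval is at least $f(\nu^2t)-f(\nu^2t/2)\ge f(\nu^2t)/2$. ∎

**Proof of Theorem 2.2.** It is enough to prove the conclusion for small $\varepsilon$, with a constant multiple of $\varepsilon$ in its place. Indeed, the conclusion weakens as $\varepsilon$ increases, and rescaling $\varepsilon$ changes $n_\beta$ by a bounded factor.

*Step 1: cells.* Choose a maximal family of points $y_i\in(1-\varepsilon)S$ such that the sets $y_i+\frac1{17}B_{y_i}$ are pairwise disjoint. It is finite, because $B_{y_i}\supset\varepsilon r_0\mathbb B$. Write $B_i,h_i,\omega_i$ for the values at $y_i$, and put $M_i(\lambda):=y_i+\lambda B_i$.

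If $y\in(1-\varepsilon)S$, then $y+\frac1{17}B_y$ meets some $M_i(\frac1{17})$. By (5.1), $B_y\subset\frac98B_i$, and hence $y\in M_i(\frac18)$. We can therefore partition $(1-\varepsilon)S=\{h\ge\varepsilon\}$ into Borel sets $E_i\subset M_i(\frac18)$.

If $z\in M_i(\frac12)$, then $M_i(\frac1{17})$ lies in $z+2B_z$ and has volume at least $(2/51)^d\operatorname{vol}(B_z)$. So each point belongs to at most $51^d$ of the sets $M_i(\frac12)$. On $M_i(\frac12)$ we have $h\asymp h_i$, and the density is comparable to $\psi(y_i)^a$. Consequently
$$P(M_i(\tfrac12))\asymp\omega_i,\qquad\sum_ih_i^\beta\lesssim\sum_i\omega_i\lesssim1.\tag{5.2}$$

*Step 2: tolerances.* Let $s:=\max\{2,(2d+1)/4\}$, so that $s>d/2$. Since $\beta\ge(d+1)/2$, we have $s<\beta$ if $\beta>2$, and $s=2$ if $\beta\le2$. Put $\zeta(t):=1$ for $0\le t<\varepsilon$. For $\varepsilon\le t\le1$ put
$$\zeta(t):=\begin{cases}\varepsilon\,t^{-(2+\beta)/4},&\beta<2,\\ \varepsilon/(t\log(1/\varepsilon)),&\beta=2,\\ (\varepsilon/t)^{\beta/s},&\beta>2.\end{cases}$$
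In each case $\zeta\le1$, $\int_0^1\zeta\lesssim\varepsilon$, and
$$t^{-\beta}\Big(\zeta(t)^{-s}+\zeta(t)^{-2}\log\frac1{t\delta}\Big)\lesssim n_\beta(\varepsilon,\delta),\qquad\varepsilon\le t\le1.\tag{5.3}$$
With $\zeta_i:=\zeta(h_i)$, Step 1 gives
$$\sum_i\zeta_i\mathbf 1_{M_i(1/2)}\lesssim\zeta(h)\ \text{ on }S,\qquad\zeta(h)\asymp\zeta_i\ \text{ on }E_i.\tag{5.4}$$

*Step 3: deviations in one cell.* Let $\mathcal F_i$ consist of two kinds of functions:

- the functions $\phi\mathbf 1_{E_i}$, where $\phi:M_i(\frac14)\to[0,1]$ is convex;
- the indicators of the sets $H\cap M_i(\frac12)$, where $H$ is a closed half-space.

Put $B_i$ in John's position by an affine map. The restrictions of the functions $\phi$ to $M_i(\frac18)$ are then uniformly Lipschitz, and they extend to uniformly bounded Lipschitz convex functions on a fixed cube. By Bronshtein's theorem [4], [18, Corollary 2.7.10], their $t$-entropy in the supremum norm is $O(t^{-d/2})$. Half-spaces form a VC class. Hence $\mathcal F_i$ has $t$-entropy $O(t^{-d/2})$ in $L_2$ of every probability measure.

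Dudley's entropy bound now shows that, on any $n$ points, the expected supremum of the absolute Rademacher sum over $\mathcal F_i$ is at most a constant times
$$n^{1-1/s}+\sqrt n\int_{n^{-1/s}}^1t^{-d/4}\,dt\lesssim n^{1-1/s}.$$

Let $Q$ be either $P$ or the distribution $P_\varepsilon$ of $(1-\varepsilon)\xi$. Let $\hat Q$ be the empirical measure of the points $\xi^j$ or $(1-\varepsilon)\xi^j$, respectively. Concavity of $\psi$ gives $P_\varepsilon\lesssim P$, so $Q(M_i(\frac12))\lesssim\omega_i$ in both cases. Symmetrize, apply the last bound to the sample points lying in $M_i(\frac12)$, and use Jensen's inequality. For $\Delta_i:=\sup_{f\in\mathcal F_i}|(\hat Q-Q)f|$ this gives $\mathbb E\Delta_i\lesssim\omega_i(N\omega_i)^{-1/s}$.

The functions in $\mathcal F_i$ are bounded by one and have variance $O(\omega_i)$. By Bousquet's inequality [3, Theorem 12.5], with probability at least $1-e^{-t}$,
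$$\Delta_i\lesssim\omega_i\Big((N\omega_i)^{-1/s}+\sqrt{t/(N\omega_i)}+t/(N\omega_i)\Big).$$
Take $e^{-t}$ to be a small multiple of $\delta h_i^\beta$, and use (5.2), (5.3) and Lemma 5.1. We conclude that for any fixed $b\in(0,1)$ and $N\ge C(b)\,n_\beta(\varepsilon,\delta)$, with probability at least $1-\delta$,
$$\Delta_i\le b\,\zeta_i\,\omega_i\quad\text{for all }i\text{ and both choices of }Q.\tag{5.5}$$
We work on this event from now on. The constant $b$ is chosen below.

*Step 4: summation.* Let $\phi\in\mathcal F$, and let $\phi_i$ be its maximum on $M_i(\frac14)$, attained at $z_i$. By convexity, $\phi\ge\phi_i$ on a closed half-space $H$ with $z_i$ on its boundary. This half-space contains half of the volume of $z_i+\frac14B_i\subset M_i(\frac12)$. Thus $P(H\cap M_i(\frac12))\gtrsim\omega_i$. For small $b$, (5.5) gives the same bound for $\hat P_N$. Therefore
$$|(\hat Q-Q)(\phi\mathbf 1_{E_i})|\le b\zeta_i\omega_i\phi_i\lesssim b\zeta_i\min\big\{P(\phi\mathbf 1_{M_i(1/2)}),\ \hat P_N(\phi\mathbf 1_{M_i(1/2)})\big\}.\tag{5.6}$$

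Sum (5.6) with $Q=P_\varepsilon$, which is carried by $\bigcup_iE_i$. Using (5.4) and $P_\varepsilon\phi\le P\phi$, we get
$$\hat P_N\big[\phi((1-\varepsilon)\,\cdot\,)\big]\le P\big[\phi\,(1+C_1\zeta(h))\big].\tag{5.7}$$

Next put $\chi:=\sum_i(1-\zeta_i/2)\mathbf 1_{E_i}$. Summing (5.6) with $Q=P$ and these weights gives
$$P(\phi\chi)\le\hat P_N\big[\phi\,(\chi+C_2b\,\zeta(h))\big].$$
By (5.4) and $\zeta\le1$, we can fix $b$ so small that $\chi+C_2b\,\zeta(h)\le1$ on $S$. Then
$$P(\phi\chi)\le\hat P_N\phi.\tag{5.8}$$
Note that $\chi\ge1/2$ on $\{h\ge\varepsilon\}$. After increasing $C_1$, we also have $1-\chi\le C_1\zeta(h)$ on $S$.

Apply Lemma 5.2 with $1-\nu=C_3\varepsilon$, where $C_3\ge1$ is large. For all $\phi\in\mathcal F$ we obtain
$$C_1\mathbb E\big[\phi(\nu^2\xi)\zeta(h(\xi))\big]\le\mathbb E\big[(\phi(\xi)-\phi(\nu^2\xi))\chi(\xi)\big].\tag{5.9}$$
This implies $\mathbb E\phi(\nu^2\xi)\le P(\phi\chi)$. Applied to $\phi(\cdot/\nu^2)$, it bounds the right side of (5.7) by $\mathbb E\phi(\xi/\nu^2)$. Now use (5.8), and use (5.7) for $\phi(\cdot/(1-\varepsilon))$. With $\Gamma(t):=\mathbb E\phi(t\xi)$ and $\lambda$ a suitable constant multiple of $\varepsilon$, we arrive at
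$$\Gamma(1-\lambda)\le\hat P_N\phi\le\Gamma(1+\lambda),\qquad\phi\in\mathcal F.\tag{5.10}$$

*Step 5: centering.* Applying (5.10) to $[\pm\langle\theta,\cdot\rangle]_+$ gives $\langle\theta,\bar\xi\rangle\le\lambda\mathbb E|\langle\theta,\xi\rangle|$. Hence $|\bar\xi|\le\lambda D$.

Every closed half-space meeting $\frac{r_0}4\mathbb B$ contains $\xi/2$ with probability at least some constant $p_0\in(0,1)$. So for $\phi\in\mathcal F$ and $|z|\le r_0/4$ we have $\phi(p_0z)\le p_0\phi(z)\le\Gamma(1/2)$. That is, $\phi\le\Gamma(1/2)$ on $r_1\mathbb B$, where $r_1:=p_0r_0/4$.

Put $\lambda':=\lambda(1+2D/r_1)$. We may assume that $\lambda'\le1/2$. In the following expectations $\bar\xi$ is held fixed.

With $t=(1-\lambda')/(1-\lambda)$ we can write $\bar\xi+(1-\lambda')\xi=t(1-\lambda)\xi+(1-t)z$, where $z\in r_1\mathbb B$ is constant. Therefore
$$\mathbb E\phi(\bar\xi+(1-\lambda')\xi)\le t\,\Gamma(1-\lambda)+(1-t)\Gamma(1/2)\le\Gamma(1-\lambda).$$
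With $t=(1+\lambda)/(1+\lambda')$ we can write $(1+\lambda)\xi=t(\bar\xi+(1+\lambda')\xi)+(1-t)z$, again with $z\in r_1\mathbb B$. Since $\phi(z)\le\Gamma(1+\lambda)$, convexity gives
$$\Gamma(1+\lambda)\le\mathbb E\phi(\bar\xi+(1+\lambda')\xi).$$

Together with (5.10), this proves (2.10) for $\phi\in\mathcal F$, with $\lambda'\lesssim\varepsilon$ in place of $\varepsilon$. For affine functions (2.10) holds with equality. Every finite convex function is the sum of an affine function and an element of $\mathcal F$, so the proof is complete. ∎
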